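# Online Convex Optimization with Adversarial Energy Harvesting and No Spare Battery Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax regret of online convex optimization (OCO) for an energy harvesting device when the losses and the energy arrivals are both arbitrary. With $n$ subsystems and $T$ slots, a prior algorithm has $O(\sqrt{T\log n})$ regret if arrivals are i.i.d. and the battery capacity $B$ is of order $\sqrt T$. For arbitrary arrivals, known methods pay a term of order $\sqrt{BT}$ or need more storage than their benchmark. We show that the minimax regret against the best fixed allocation that the same battery can support is $\Theta(\sqrt{T\log(n+1)}+B\log(T/B))$. More generally, up to logarithms, one algorithm has regret $\sqrt T+B+\sqrt{BV}$ against each policy in a finite family, where $V$ is the total deviation of that policy from constant spending. On every arrival sequence, its regret against any fixed allocation is at most the energy shortfall that a clairvoyant controller must suffer, plus terms of this form. The analysis shows that moving weight among policies costs no energy as long as they are ordered by how much they spend.

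**Key Words and Phrases:** Online learning; mirror descent; energy harvesting; switching costs; minimax regret

## 1 INTRODUCTION

A device harvests energy, keeps it in a battery of capacity $B$, and divides it among $n$ subsystems over slots $t\in\{1,\dots,T\}$. On slot $t$ it sees an arrival $E_t\ge0$, picks a nonnegative vector $X_t$, and pays a convex loss $L_t(X_t)$. Call $A_t=\|X_t\|_1$ the *amplitude*, and let $b_t$ be the battery level. The problem has three difficulties:

- The function $L_t$ is arbitrary and is hidden until $X_t$ has been chosen.
- The energy constraint is hard and has memory. Starting from $b_0=0$,
$$A_t\le b_{t-1}+E_t, \tag{1}$$
$$b_t=\min\{b_{t-1}+E_t-A_t,\;B\}. \tag{2}$$
- The arrivals follow no probability law, and the designer does not choose $B$.

Asgari and Neely [2], building on Yu and Neely [19], handle the first two. They obtain $O(\sqrt{T\log n})$ expected regret with i.i.d. arrivals and a battery of order $\sqrt T$. They assume i.i.d. arrivals in order to avoid the impossibility theorem of [14]. Their simulations nevertheless perform well with half the prescribed battery and with measured solar data. This leaves open what can be guaranteed for a given battery and a general arrival sequence.

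This paper answers that question. Against the best fixed allocation satisfying (1)–(2), the minimax regret is
$$\Theta\Big(\sqrt{T\log(n+1)}+B\log(T/B)\Big). \tag{3}$$
The first term is present even without an energy constraint. Arbitrary arrivals therefore cost a logarithmic number of battery charges. There is no conflict with [14], because (3) is linear when $B$ is of order $T$.

### 1.1 Solar transmission example

Suppose a transmitter has a battery that lasts about one night, so $T/B$ is proportional to the number of days. Weather and channel conditions are arbitrary. Switching between two feasible policies can lose a full charge, since the first may have spent what the second saved. Algorithms that limit their switching [11] lose about $\sqrt{T/B}$ charges, whereas (3) loses about $\log(T/B)$. At the capacity $B=\sqrt T$ used in [2], the regret falls from order $T^{3/4}$ to order $\sqrt T\log T$.

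### 1.2 Why equal capacity is important: An example

One could leave room for error by giving the benchmark a smaller battery, but this can weaken the guarantee by a linear amount. Let $B$ slots with $E_t=2$ alternate with $B$ slots with $E_t=0$. Capacity $B$ supports amplitude $1$, while capacity $(1-\epsilon)B$ supports only $1-\epsilon$. For $L_t(x)=-\|x\|_1$ the two benchmarks differ by $\epsilon T$. In this paper the benchmark always has at least the capacity of the controller.

### 1.3 Related work

The best guarantee known to us for arbitrary arrivals and equal capacities comes from Geulen, Vöcking and Winkler [11]. Their method gives $O(\sqrt{BT\log N})$ regret against $N$ policies. The works [3] and [1] treat adversarial arrivals for leaky storage with no active capacity limit. They use linear policies and allow stock-dependent costs, and their regret is $\sqrt T$ multiplied by a power of the retention time.

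Other work lets constraints be violated. Liakopoulos et al. [13] compete with decisions that are feasible over every window of a given length. Valls et al. [17] treat arbitrary additive perturbations under a Slater condition, with a benchmark that depends on the algorithm's dual variables.

Closest in spirit is the work of Braverman et al. [5, 6]. In [6] they obtain $O((D+\sqrt T)\sqrt{\log N})$ regret against $N$ experts whose cumulative spending stays within $D$ of a schedule. Their hard constraint is a budget for the whole horizon, and the learner may stray further from the schedule than the experts do. In battery terms, the learner has extra storage. Section 6 shows that their bound cannot hold with equal capacities.

Several of our tools are known. The amplitude-direction split is from [2], and the modified gradient in Algorithm 1 follows [10]. Entropy with one step size per expert, together with correction terms, is from [7, 9]. Exponential weights with a Gaussian prior are discussed in [18].

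### 1.4 Our contributions

The main technical result is Theorem 4.2. It bounds the energy that exponential weights requests but cannot obtain, in terms of the experts' deviations from an ordered family of spending rates. It has three consequences:

- For any $N$ policies, Theorem 5.1 gives regret
$$O\Big(\sqrt{T\log n}+\sqrt{(T+BV)\Lambda}+B\Lambda\Big),\qquad \Lambda=O(\log(2NT/B)), \tag{4}$$
where $V$ is the comparator's total deviation from constant spending. The algorithm does not know $V$.
- Corollary 5.2 bounds the regret against every fixed allocation, feasible or not. The dependence on the arrival sequence is optimal, with leading constant $1$.
- Theorems 5.3 and 6.1 establish (3). Theorem 6.1 also shows that the term $\sqrt{BV}$ is necessary.

## 2 PROBLEM FORMULATION

Decisions lie in $\mathcal X=\{x\in\mathbb R^n: x\ge0,\ \|x\|_1\le1\}$. Let $\mathcal P$ be the probability simplex in $\mathbb R^n$, and write $[z]^+=\max\{z,0\}$.

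A *policy* $\pi$ is any causal rule that produces amplitudes $A_t^\pi\in[0,1]$ satisfying (1)–(2) on its own copy of the battery. Its *deviation* is
$$V(\pi)=\min_{a\in[0,1]}\sum_{t=1}^T|A_t^\pi-a|.$$

To *request* $Y_t\in[0,1]$ means to use the clipped amplitude
$$A_t=\min\{Y_t,\ b_{t-1}+E_t\}. \tag{5}$$
The *fixed-rate policy* $a$ requests $a$ on every slot. Denote its amplitudes by $A_t^a$ and its battery levels by $b_t^a$. Its *shortfall* is given by
$$s_t(a)=a-A_t^a,\qquad S_t(a)=\sum_{\tau\le t}s_\tau(a),\qquad S(a)=S_T(a).$$
A fixed allocation $x\in\mathcal X$ is *feasible* if $S(\|x\|_1)=0$.

For a policy $\pi$, a direction $P\in\mathcal P$, and a vector $x\in\mathcal X$, define
$$Regret(\pi,P)=\sum_{t=1}^T\big[L_t(X_t)-L_t(A_t^\pi P)\big],\qquad Regret(x)=\sum_{t=1}^T\big[L_t(X_t)-L_t(x)\big].$$

### 2.1 Assumptions

Each $L_t$ is convex and has, at every point of $\mathcal X$, a subgradient with $\ell_\infty$ norm at most $1$. In particular, $L_t$ is $1$-Lipschitz in $\ell_1$. After acting, the controller sees one such subgradient $g_t$ at $X_t$. Assume $1\le B\le T$.

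This is the model of [2] with minimum amplitude zero, with units chosen so that the maximum amplitude and the gradient bound are $1$, and with no assumption on arrivals. The regret theorems hold on every sample path, so the adversary may be adaptive.

### 2.2 A formula for the shortfall

The following is a form of the classical minimality property of reflection.

**Lemma 2.1.** *For any requests served by (5), and any $t$,*
$$\sum_{\tau\le t}(Y_\tau-A_\tau)=\min_\beta\sum_{\tau\le t}\big[Y_\tau-E_\tau+\beta_\tau-\beta_{\tau-1}\big]^+, \tag{6}$$
*where the minimum is over $\beta_1,\dots,\beta_t\in[0,B]$, with $\beta_0=0$.*

*Proof.* Fix $\beta$ and let $\epsilon_\tau$ be the summand on the right. Put $c_\tau=Y_\tau-A_\tau$ and $z_\tau=[\beta_\tau-b_\tau]^+$. Then
$$\beta_\tau\le(b_{\tau-1}+E_\tau-A_\tau)+z_{\tau-1}+\epsilon_\tau-c_\tau.$$
If $c_\tau>0$, the term in parentheses and $b_\tau$ are both zero, so $z_\tau=\beta_\tau$. If $c_\tau=0$, then either that term equals $b_\tau$, or $b_\tau=B$ and $z_\tau=0$. In every case $c_\tau+z_\tau\le z_{\tau-1}+\epsilon_\tau$. Summing proves "$\le$". The choice $\beta=b$ gives $\epsilon_\tau\le c_\tau$ and proves equality. □

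**Lemma 2.2.** *For every arrival sequence:*

*(a) $S_t(a)$ is convex, nondecreasing and $t$-Lipschitz in $a$.*

*(b) Any amplitudes satisfying (1)–(2) have $\sum_t[a-A_t]^+\ge S(a)$.*

*(c) If $a'\le a$, then $\sum_t|A_t^a-A_t^{a'}|\le2(a-a')T$.*

*Proof.* Put $Y_\tau=a$ in (6). The objective is jointly convex in $(a,\beta)$, and it is nondecreasing and $t$-Lipschitz in $a$. This gives (a). For (b), take $\beta$ to be the battery levels of the given amplitudes.

For (c), note that $b_t^a$ is the projection of $b_{t-1}^a+E_t-a$ onto $[0,B]$, so it is nonincreasing in $a$. Hence $s_t(a)=[a-b_{t-1}^a-E_t]^+$ is nondecreasing in $a$. The sum in (c) is therefore at most $(a-a')T+S(a)-S(a')$. Now apply (a). □

## 3 ALGORITHM

### 3.1 Amplitude and direction components

Fix a family of $N$ policies, and define
$$M=\lceil T/B\rceil,\quad \Lambda=\log(3NM^2),\quad \lambda=\sqrt{\frac{\log n}{T}},\quad \bar\eta=\min\Big\{\frac1{60B},\frac1{12}\sqrt{\frac\Lambda T}\Big\}. \tag{7}$$
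An *expert* is a triple $i=(\pi,a,r)$. Here $\pi$ is in the family, $a\in\{0,1/M,\dots,1\}$, and $r\ge0$ is an integer with $4^r\le M$. The expert has amplitude $A_t(i)=A_t^\pi$, nominal rate $a(i)=a$, and step size $\eta_i=2^{-r}\bar\eta$. Put
$$\delta_t(i)=A_t(i)-a(i),\qquad d_t(i)=|\delta_t(i)|.$$

All experts send their nominal rate in a common direction $P_t\in\mathcal P$. Each has its own direction $Q_t^i\in\mathcal P$ for the remainder. Expert $i$ proposes
$$Z_t^i=a(i)P_t+\delta_t(i)Q_t^i.$$
The coordinates of $Z_t^i$ sum to $A_t(i)$, although some may be negative.

### 3.2 Algorithm specification

Let $\mathrm{EW}(P,v)\in\mathcal P$ have coordinates proportional to $P(c)e^{-\lambda v(c)}$. Write $Z^+$ and $Z^-$ for the positive and negative parts of a vector $Z$.

**Algorithm 1.** Start with $p_1(i)\propto4^{-r}$ and with uniform $P_1$ and $Q_1^i$. On each slot $t$:

1. Observe $E_t$ and simulate the policies. Form $Z_t=\sum_ip_t(i)Z_t^i$.
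2. Request $Y_t=\sum_ip_t(i)A_t(i)$, which determines $A_t$ by (5).
3. Play $X_t=A_tZ_t^+/\|Z_t^+\|_1$, or $X_t=0$ if $Z_t^+=0$.
4. Receive $g_t$. For each coordinate $c$, put $h_t(c)=g_t(c)-2\cdot\mathbf 1\{Z_t(c)<0\}$.
5. Put $P_{t+1}=\mathrm{EW}(P_t,h_t)$ and $Q_{t+1}^i=\mathrm{EW}(Q_t^i,\delta_t(i)h_t)$.
6. With $\theta_t$ chosen so that the new weights sum to one, put
$$\ell_t(i)=h_t^\top Z_t^i+40B\eta_i\,d_t(i), \tag{8}$$
$$p_{t+1}(i)=p_t(i)\exp\big(\eta_i(\theta_t-\ell_t(i))\big). \tag{9}$$

The decisions are feasible by (5). Apart from simulating the policies, each slot needs $O(nNM\log(2M))$ operations and the solution of one monotone scalar equation.

### 3.3 Bregman divergence

Update (9) is mirror descent on the simplex, with the divergence generated by $\sum_i\eta_i^{-1}p(i)\log p(i)$. The direction updates use the ordinary Kullback-Leibler divergence.

For the directions we use the standard bound [8, Theorem 2.2]. Suppose $P_1$ is uniform, $P_{t+1}=\mathrm{EW}(P_t,v_t)$, and the coordinates of each $v_t$ lie in an interval of length $\rho$. Then, with $\lambda$ as in (7),
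$$\sum_{t=1}^Tv_t^\top(P_t-P)\le\Big(1+\frac{\rho^2}8\Big)\sqrt{T\log n}\qquad\forall P\in\mathcal P. \tag{10}$$

### 3.4 Algorithm intuition

Suppose all step sizes equal $\eta$, and the nominal rates have spread $\sigma$ under $p_t$. Ignoring deviations, the losses (8) differ by about $\sigma$. The weights then move by about $\eta\sigma$, which can cost $\eta B\sigma$ units of energy. Paying this on every slot leads to the $\sqrt{BT}$ bound.

We instead compare the real battery with a second average of the experts' batteries, tilted toward the faster spenders by a relative amount of order $\eta B$. This average also lies in $[0,B]$. It spends about $\eta B\sigma$ more per slot than the controller does, and this saving pays for the movement whatever the value of $\sigma$. Only the deviations remain, and (8) charges each one to the expert responsible. The tilt appears only in the analysis.

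## 4 CLIPPING THEOREM

### 4.1 Ordered experts

This section uses a more general setting, which is needed again later. Experts are indexed by a finite set of real numbers or by an interval. In the second case $p_t$ is a density and sums over experts are integrals. The weights follow (9), and the controller requests $Y_t=\sum_ip_t(i)A_t(i)$. Assume:

- **(C1)** Expert $i$ follows a policy with amplitudes $A_t(i)$ and levels $b_t(i)$. Its nominal rate $a_t(i)\in[0,1]$ is nondecreasing in $i$ for each $t$. Put $d_t(i)=|A_t(i)-a_t(i)|$.
- **(C2)** $0<\eta_i\le1/(60B)$.
- **(C3)** $|\ell_t(i)-\ell_t(j)|\le4\big(|a_t(i)-a_t(j)|+d_t(i)+d_t(j)\big)$.

Algorithm 1 satisfies these conditions once its experts are numbered in order of nominal rate. For (C3), note that $\|h_t\|_\infty\le3$, and that $\ell_t(i)$ differs from $a(i)h_t^\top P_t$ by at most $(3+\frac23)d_t(i)$.

Normalization forces $\theta_t$ to lie between the infimum and supremum of $\ell_t$. Thus (C3) gives
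$$|\theta_t-\ell_t(i)|\le12. \tag{11}$$
Define $u_t(i)=\eta_ip_t(i)$ and $U_t=\sum_iu_t(i)$, and put
$$\Delta_t=\frac1{U_t}\sum_{i,j}u_t(i)u_t(j)|a_t(i)-a_t(j)|,\qquad D_t=\sum_iu_t(i)d_t(i).$$

**Lemma 4.1.** *Under (C1)–(C3), $\|p_{t+1}-p_t\|_1\le10(\Delta_t+2D_t)$.*

*Proof.* The norm equals twice the total decrease in weight, and also twice the total increase. Fix $m\in\mathbb R$. If $m\le\theta_t$, then $1-e^{-z}\le z$ gives
$$[p_t(i)-p_{t+1}(i)]^+\le u_t(i)[\ell_t(i)-m]^+.$$
The exponent in (9) is at most $1/5$ by (11), and $e^z-1\le\frac54z$ on $[0,1/5]$. So if $m\ge\theta_t$, then
$$[p_{t+1}(i)-p_t(i)]^+\le\tfrac54u_t(i)[m-\ell_t(i)]^+.$$
In either case,
$$\|p_{t+1}-p_t\|_1\le\tfrac52\sum_iu_t(i)|\ell_t(i)-m|.$$
Take $m=\ell_t(j)$, average over $j$ with weights $u_t(j)/U_t$, and apply (C3). □

### 4.2 The tilted battery

**Theorem 4.2.** *Under (C1)–(C3), on every sample path,*
$$\sum_{t=1}^T(Y_t-A_t)\le40B\sum_{t=1}^T\sum_i\eta_i\,p_t(i)\,d_t(i). \tag{12}$$

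*Proof.* Define
$$\psi_t(i)=\frac1{U_t}\sum_ju_t(j)\,\mathrm{sgn}(i-j),\qquad q_t(i)=p_t(i)+20B\,u_t(i)\psi_t(i).$$
Antisymmetry gives $\sum_iu_t(i)\psi_t(i)=0$. Also $|\psi_t(i)|\le1$ and $20Bu_t(i)\le p_t(i)/3$. Hence $q_t$ is a probability distribution.

We first bound how much more $q_t$ spends than $p_t$. By (C1),
$$\mathrm{sgn}(i-j)\big(a_t(i)-a_t(j)\big)=|a_t(i)-a_t(j)|.$$
Symmetrizing in $i$ and $j$ gives $\sum_iu_t(i)\psi_t(i)a_t(i)=\Delta_t/2$. Replacing $a_t(i)$ by $A_t(i)$ changes this sum by at most $D_t$. Therefore
$$\sum_iq_t(i)A_t(i)\ge Y_t+10B\Delta_t-20BD_t. \tag{13}$$

We next bound how fast $q_t$ moves. For every $i$,
$$|\psi_{t+1}(i)-\psi_t(i)|\le\Big\|\frac{u_{t+1}}{U_{t+1}}-\frac{u_t}{U_t}\Big\|_1\le\frac{2\|u_{t+1}-u_t\|_1}{U_t}.$$
Write $u_{t+1}\psi_{t+1}-u_t\psi_t=(u_{t+1}-u_t)\psi_{t+1}+u_t(\psi_{t+1}-\psi_t)$. Its $\ell_1$ norm is then at most $3\|u_{t+1}-u_t\|_1$. Thus
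$$\begin{aligned}\|q_{t+1}-q_t\|_1&\le\|p_{t+1}-p_t\|_1+60B\|u_{t+1}-u_t\|_1\\&\overset{(a)}\le2\|p_{t+1}-p_t\|_1\overset{(b)}\le20\Delta_t+40D_t,\end{aligned} \tag{14}$$
where (a) uses (C2) and (b) uses Lemma 4.1.

Now put $\beta_t=\sum_iq_{t+1}(i)b_t(i)$. Then $\beta_0=0$ and $\beta_t\in[0,B]$. Moreover,
$$\begin{aligned}\beta_t-\beta_{t-1}&=\sum_iq_t(i)\big(b_t(i)-b_{t-1}(i)\big)+\sum_i\big(q_{t+1}(i)-q_t(i)\big)\big(b_t(i)-\tfrac B2\big)\\&\overset{(a)}\le E_t-\sum_iq_t(i)A_t(i)+\tfrac B2\|q_{t+1}-q_t\|_1\\&\overset{(b)}\le E_t-Y_t+40BD_t.\end{aligned}$$
Here (a) applies (2) to each expert. Step (b) uses (13) and (14), whose $\Delta_t$ terms cancel. Substituting this $\beta$ into Lemma 2.1 proves (12). □

## 5 REGRET ANALYSIS

Fix a policy $\pi$ in the family, a direction $P\in\mathcal P$, and an expert $k=(\pi,a,r)$. Write $X_t^*=A_t^\pi P$.

### 5.1 Part 1: Direction

Since $\|Z_t^+\|_1=Y_t+\|Z_t^-\|_1\ge A_t$, step 3 of Algorithm 1 gives
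$$\|X_t-Z_t\|_1=(Y_t-A_t)+2\|Z_t^-\|_1.$$
Step 4 gives $h_t^\top Z_t=g_t^\top Z_t+2\|Z_t^-\|_1$ and $h_t^\top X_t^*\le g_t^\top X_t^*$. By convexity,
$$L_t(X_t)-L_t(X_t^*)\le g_t^\top(X_t-X_t^*)\le h_t^\top(Z_t-X_t^*)+(Y_t-A_t). \tag{15}$$
The coordinates of $h_t$ lie in $[-3,1]$, and $|\delta_t(k)|\le1$. Applying (10) twice with $\rho=4$ gives
$$\sum_th_t^\top(Z_t^k-X_t^*)=a\sum_th_t^\top(P_t-P)+\sum_t\delta_t(k)h_t^\top(Q_t^k-P)\le6\sqrt{T\log n}. \tag{16}$$

### 5.2 Part 2: Amplitude

Define the nonnegative potential
$$\Phi_t=\frac1{\eta_k}\log\frac1{p_t(k)}+\sum_i\frac{p_t(i)}{\eta_i}.$$
By (9), (11), and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le\ell_t(k)-\theta_t+\sum_ip_t(i)\big(\theta_t-\ell_t(i)\big)+144\bar\eta\\&=\ell_t(k)-\sum_ip_t(i)\ell_t(i)+144\bar\eta.\end{aligned}$$
The initial weights satisfy
$$p_1(k)\ge\frac{3}{4NM(M+1)}\ge e^{-\Lambda},\qquad \sum_i\frac{p_1(i)}{\eta_i}\le\frac2{\bar\eta}.$$
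Summing over $t$ gives
$$\sum_t\sum_ip_t(i)\ell_t(i)\le\sum_t\ell_t(k)+\frac\Lambda{\eta_k}+\frac2{\bar\eta}+144\bar\eta T. \tag{17}$$

### 5.3 Summing Part 1 and Part 2

**Theorem 5.1.** *For all arrivals and losses, Algorithm 1 satisfies, simultaneously for every $\pi$ in the family and every $P\in\mathcal P$,*
$$Regret(\pi,P)\le6\sqrt{T\log n}+48\sqrt{T\Lambda}+198B\Lambda+18\sqrt{B\,V(\pi)\,\Lambda}. \tag{18}$$

*Proof.* Theorem 4.2 and (8) give
$$\sum_t\big[h_t^\top Z_t+(Y_t-A_t)\big]\le\sum_t\sum_ip_t(i)\ell_t(i).$$
Put $V'=\sum_td_t(k)$. Combining the last inequality with (15)–(17),
$$Regret(\pi,P)\le6\sqrt{T\log n}+\frac\Lambda{\eta_k}+40B\eta_kV'+\frac2{\bar\eta}+144\bar\eta T.$$

It remains to choose $k$. Rounding the best constant to the grid gives an $a$ with $V'\le V(\pi)+B$. Also $V'\le T$. Let $\eta^*=\sqrt{\Lambda/(20BV')}$, with $\eta^*=\infty$ if $V'=0$. The smallest available step size is below
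$$\frac{2\bar\eta}{\sqrt M}\le\frac1{30\sqrt{BT}}\le\eta^*.$$
So we may let $\eta_k$ be the largest available step size not exceeding $\eta^*$. Then $1/\eta_k\le1/\bar\eta+2/\eta^*$, and
$$\frac\Lambda{\eta_k}+40B\eta_kV'\le\frac\Lambda{\bar\eta}+4\sqrt{20BV'\Lambda}\le\frac\Lambda{\bar\eta}+18\sqrt{BV(\pi)\Lambda}+18B\Lambda.$$
Finally, (7) and $\Lambda\ge1$ give $(\Lambda+2)/\bar\eta\le180B\Lambda+36\sqrt{T\Lambda}$ and $144\bar\eta T\le12\sqrt{T\Lambda}$. □

### 5.4 Fixed allocations under any arrival process

**Corollary 5.2.** *Run Algorithm 1 on the fixed-rate policies $0,1/M,\dots,1$, so that $\Lambda=O(\log(2T/B))$. For all $a\in[0,1]$ and $P\in\mathcal P$,*
$$Regret(a,P)\le\mathcal R(a):=6\sqrt{T\log n}+48\sqrt{T\Lambda}+200B\Lambda+18\sqrt{B\,S(a)\,\Lambda}, \tag{19}$$
$$Regret(aP)\le S(a)+\mathcal R(a). \tag{20}$$
*Conversely, for every arrival sequence and every $a$, there are losses on which every controller has $Regret(aP)\ge S(a)$, even if it knows the future.*

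*Proof.* Round $a$ down to a grid point $a'$. Its policy has deviation at most $S(a')\le S(a)$. By Lemma 2.2(c), the total losses of the two policies differ by at most $2B$. Thus (18) gives (19), and the Lipschitz property gives (20). For the converse, take $L_t(x)=[a-\|x\|_1]^+$ and apply Lemma 2.2(b). □

Guarantees for random arrivals now follow by estimating $S$. Suppose that for some $\mu\in[0,1]$,
$$\sum_{\tau\le t}(E_\tau-\mu)=\sum_{\tau\le t}\zeta_\tau+w_t,$$
where the $\zeta_t$ are martingale differences with $\mathbb E\zeta_t^2\le\sigma^2$, and $|w_t|\le B/4$. This covers bounded i.i.d. arrivals. It also covers periodic means with independent noise, and arrivals driven by a finite irreducible Markov chain, once $B$ exceeds a constant that depends on the process.

Put $y_0=0$, and let $y_t$ be the projection of $y_{t-1}+\zeta_t$ onto $[-B/4,B/4]$. Then
$$y_t^2\le(y_{t-1}+\zeta_t)^2-\tfrac B2[y_t-y_{t-1}-\zeta_t]^+.$$
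Taking expectations and summing gives $\mathbb E\sum_t[y_t-y_{t-1}-\zeta_t]^+\le2\sigma^2T/B$. Using $\beta_t=B/2+y_t+w_t$ for $t\ge1$ in (6) yields
$$\mathbb E\,S(\mu)\le B/2+2\sigma^2T/B.$$

For bounded $\sigma$, the expected regret against the best fixed-rate policy with $a\le\mu$ is therefore $O(\sqrt{T\log(nT)}+B\log T)$, at every capacity. Against the infinite-battery benchmark of [2], one adds $O(T/B)$. Taking $B=\sqrt{T/\log T}$ gives $O(\sqrt{T\log(nT)})$. This extends the guarantee of [2] to all of these processes, with $\log(nT)$ in place of $\log n$.

### 5.5 Removing the extra logarithm

The term $\sqrt{T\Lambda}$ can be removed at the price of a factor $2$ on $S(a)$.

**Algorithm 2.** Put $\eta=1/(60B)$. Start with uniform $P_1$ and the density $p_1(a)\propto e^{-\eta\sqrt T a^2/2}$ on $[0,1]$. On each slot $t$:

1. Request $Y_t=\int p_t(a)A_t^a\,da$ and play $X_t=A_tP_t$.
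2. Put $\gamma_t=g_t^\top P_t$ and $\ell_t(a)=\gamma_ta+2s_t(a)$.
3. Put $p_{t+1}\propto p_te^{-\eta\ell_t}$ and $P_{t+1}=\mathrm{EW}(P_t,g_t)$.

**Theorem 5.3.** *For all arrivals, all losses and all $x\in\mathcal X$, Algorithm 2 satisfies*
$$Regret(x)\le\tfrac32\sqrt{T\log n}+\tfrac32\sqrt T+60B\log(T/B)+3B+2S(\|x\|_1).$$

*Proof.* Write $x=a^*P$ with $P\in\mathcal P$. Let $\bar a_t$ and $\bar s_t$ be the means of $a$ and $s_t(a)$ under $p_t$. Conditions (C1)–(C3) hold with nominal rate $a$ and $d_t(a)=s_t(a)$. Since $\bar a_t-A_t=\bar s_t+(Y_t-A_t)$, Theorem 4.2 gives $\sum_t|\bar a_t-A_t|\le\frac53\sum_t\bar s_t$.

As in [2], write
$$g_t^\top(X_t-x)=\gamma_t(A_t-a^*)+a^*g_t^\top(P_t-P).$$
By $|\gamma_t|\le1$ and (10) with $\rho=2$,
$$Regret(x)\le\tfrac32\sqrt{T\log n}+\sum_t\big(\gamma_t\bar a_t+\tfrac53\bar s_t\big)-a^*\sum_t\gamma_t. \tag{21}$$

The Brascamp–Lieb inequality [4] says that a density on an interval, proportional to $e^{-\kappa a^2/2-f(a)}$ with $f$ convex, has variance at most $1/\kappa$. Here
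$$p_t(a)\propto\exp\Big(-\eta\Big[\tfrac12\sqrt T a^2+a\sum_{\tau<t}\gamma_\tau+2S_{t-1}(a)\Big]\Big).$$
By Lemma 2.2(a), the inequality applies with $\kappa=\eta\sqrt T$ to $p_t$ and to all its exponential tilts. The function $z\mapsto\log\int p_te^{za}$ thus has second derivative at most $1/\kappa$, and so it is at most $z\bar a_t+z^2/(2\kappa)$. Consequently,
$$\begin{aligned}\log\int p_te^{-\eta\ell_t}&\overset{(a)}\le\tfrac12\log\int p_te^{-2\eta\gamma_ta}+\tfrac12\log\int p_te^{-4\eta s_t}\\&\overset{(b)}\le-\eta\gamma_t\bar a_t+\frac\eta{\sqrt T}-\tfrac53\eta\bar s_t.\end{aligned}$$
Here (a) is the Cauchy-Schwarz inequality. Step (b) uses the preceding bound, together with $e^{-z}\le1-\frac56z$ on $[0,\frac13]$.

Put $F=\sum_t\ell_t$. The left sides telescope, giving
$$\sum_t\big(\gamma_t\bar a_t+\tfrac53\bar s_t\big)\le\sqrt T-\frac1\eta\log\int p_1e^{-\eta F}.$$
The function $F$ is $3T$-Lipschitz, and $p_1\ge e^{-\eta\sqrt T/2}$. Restrict the integral to a subinterval of $[0,1]$ of length $B/T$ that contains $a^*$. The right side is then at most
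$$\tfrac32\sqrt T+F(a^*)+3B+60B\log(T/B).$$
Substitute this into (21), using $F(a^*)=a^*\sum_t\gamma_t+2S(a^*)$. □

### 5.6 Water-filling and several batteries

Condition (C1) allows nominal rates that vary with time. Consider causal plans $W_t^1\le\dots\le W_t^N$ in $\mathcal X$, ordered coordinatewise. Water-filling at $N$ levels on arbitrary channel estimates is an example. Execute each plan on its own battery, scaling it down when energy is short. Let $S^i$ be the total shortfall of plan $i$.

**Corollary 5.4.** *There is a controller whose regret against each executed plan $i$ is at most $48\sqrt{T\Lambda}+198B\Lambda+18\sqrt{BS^i\Lambda}$.*

*Proof.* Run Algorithm 1 with experts $(i,r)$. Let $Z_t^i$ be the executed plan, and put $a_t(i)=\|W_t^i\|_1$. Then $h_t=g_t$. The ordering gives
$$\|Z_t^i-Z_t^j\|_1\le|a_t(i)-a_t(j)|+d_t(i)+d_t(j),$$
so (C1)–(C3) hold. The proof of Theorem 5.1 applies with $V'=S^i$ and without (16). □

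Now suppose there are $m$ batteries, with capacities $B_j\in[1,T]$, arbitrary arrivals, and total shortfall functions $S^{(j)}$. A decision $x$ draws $C_j^\top x$ from battery $j$, where $C_j\in\{0,1\}^n$. This models flows on $n$ paths through $m$ harvesting nodes.

**Corollary 5.5.** *There is a feasible controller such that, for all $x\in\mathcal X$,*
$$Regret(x)=O\Big(m\sqrt{T\log(n+1)}+\sum_j\big[B_j\log(2T/B_j)+S^{(j)}(C_j^\top x)\big]\Big).$$

*Proof.* Let exponential weights over the $n+1$ vertices of $\mathcal X$ propose $z_t$. For each battery, let a one-dimensional copy of Algorithm 2 produce an allowance $A_{t,j}$. Put $\chi_{t,j}=\mathbf 1\{C_j^\top z_t>A_{t,j}\}$.

Lower the coordinates of $z_t$, by at most $\sum_j\chi_{t,j}(C_j^\top z_t-A_{t,j})$ in total, to get an $X_t$ within all allowances. This is feasible, since spending less than an allowance cannot lower a battery level. Then
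$$g_t^\top(X_t-x)\le\Big(g_t+\sum_j\chi_{t,j}C_j\Big)^{\!\top}(z_t-x)-\sum_j\chi_{t,j}\big(A_{t,j}-C_j^\top x\big).$$
Give the first learner the vector $g_t+\sum_j\chi_{t,j}C_j$, divided by $m+1$. Give copy $j$ the gradient $-\chi_{t,j}$. Apply (10) and Theorem 5.3. □

## 6 LOWER BOUNDS

The basic block below is the spend-or-save example of [12]. We nest such blocks at geometrically finer rates, so that one fixed rate gains at every scale.

**Theorem 6.1.** *Let $k,J\ge1$ be integers with $5kB\,16^J\le T$. For every controller, possibly randomized, there are a fixed sequence of arrivals in $[0,1]$, a fixed sequence of linear losses, and a rate $a$ such that, for any $P\in\mathcal P$,*
$$\mathbb E[Regret(a,P)]\ge\frac{JB\sqrt k}{16},\qquad S(a)\le kJB.$$
*If $k=1$, one can take $S(a)=0$.*

*Proof.* Use $L_t(x)=-\rho_t\|x\|_1$, with prices $\rho_t\in\{0,\frac12,1\}$. Put $K_j=16^j\lceil B\rceil$. Stage $j\in\{1,\dots,J\}$ has a rate interval $I_j=[e_j,e_j+B/K_j]$, with $e_1=0$. The stage consists of $k$ blocks, each with the following parts:

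1. $2\lceil B\rceil$ slots with arrival $1$ and price $0$.
2. $K_j$ slots with arrival $e_j$ and price $\frac12$.
3. If a fresh fair coin $\xi\in\{0,1\}$ equals $1$, another $K_j$ slots with arrival $e_j$ and price $1$.

After the stage, $I_{j+1}$ is chosen among the sixteen equal subintervals of $I_j$, as specified below. The total length is at most $\frac{17}8k\sum_jK_j\le5kB\,16^J$. Any remaining slots have arrival $1$ and price $0$. Let $a$ be the left endpoint of $I_{J+1}$, so that $a$ lies in every $I_j$.

Define the *gain* in a block as $\sum_t\rho_t(A_t-E_t)$. Regret is the total gain of policy $a$ minus that of the controller.

Let $y$ be the controller's sum of $A_t-E_t$ over part 2. It is independent of $\xi$. The same sum over parts 2 and 3 together is at most $B$. The controller's gain is thus at most $y/2+\xi(B-y)$, which has mean $B/2$.

For policy $a$, write $a=e_j+\phi B/K_j$ with $\phi\in[0,1]$. Since $a\le1/16$, part 1 fills its battery without shortfall. Its gain in the block is
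$$B\big(\phi/2+\xi\min\{\phi,1-\phi\}\big),$$
and its shortfall is $\xi B[2\phi-1]^+\le B$.

*Case 1: $k=1$.* Choose $I_{j+1}$ so that $\phi\in[\frac{15}{16},1]$ if $\xi=0$, and $\phi\in[\frac7{16},\frac12]$ if $\xi=1$. There is no shortfall. The expected gain is at least
$$\frac B2\Big(\frac{15}{32}+\frac{21}{32}\Big)=\frac B2+\frac B{16}.$$

*Case 2: $k>1$.* Let $R=\sum(\frac12-\xi)$, summed over the stage. Choose $I_{j+1}$ so that $\phi\in[\frac{15}{16},1]$ if $R\ge0$, and $\phi\in[\frac12,\frac9{16}]$ otherwise. The gain in the stage is $B(\sum\xi+\phi R)$. A sum of $k$ independent signs has mean absolute value at least $\sqrt{k/2}$ [16]. Since $\mathbb ER=0$,
$$\mathbb E[\phi R]=\mathbb E\big[(\phi-\tfrac34)R\big]\ge\tfrac3{16}\,\mathbb E|R|\ge\tfrac3{16}\sqrt{k/8}\ge\sqrt k/16.$$

In both cases each stage contributes at least $B\sqrt k/16$ to the expected regret. The construction depends only on the coins, so some fixed outcome of the coins gives the claim. □

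For $k=1$ there are only $N=2^J$ possible final rates, and the regret is $\Omega(B\log N)$. For large $J$ and $B\ge16^J$, this exceeds any constant multiple of $(B+\sqrt T)\sqrt{\log N}$ at $T=\lceil5B\,16^J\rceil$. The bound of [6] therefore does not carry over to equal capacities.

**Corollary 6.2.** *If $1\le B\le T/80$ and $\log(n+1)\le T$, the minimax regret against the best feasible fixed allocation is*
$$\Theta\Big(\sqrt{T\log(n+1)}+B\log(T/B)\Big),$$
*with absolute constants.*

*Proof.* Theorem 5.3 gives the upper bound. Theorem 6.1, with $k=1$ and $J=\lfloor\log_{16}(T/(5B))\rfloor$, gives the second term of the lower bound.

For the first term, take $E_t=1$, so that all of $\mathcal X$ is feasible. Use linear losses with independent random signs as coefficients. The expected regret is then the expected maximum of zero and $n$ independent $T$-step simple random walks. This is $\Omega(\sqrt{T\log(n+1)})$ in the stated range [8, 15]. □

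Finally, restrict the benchmark to fixed-rate policies with $S(a)\le S$, where $B\le S\le T/80$. Put $J=\lfloor\log_{16}(T/(5S))\rfloor$. Apply Theorem 6.1 with $k=\lfloor S/(JB)\rfloor$ if $S\ge JB$, and with $k=1$ otherwise. The regret is $\Omega(\sqrt{BS\log(T/S)})$.

Together with Corollary 6.2, this shows that (19) is within a factor $O(\sqrt{\log(T/B)})$ of optimal at every level of shortfall. It is within a constant factor when $n\ge T^\epsilon$ and $S\le B^\epsilon T^{1-\epsilon}$ for a fixed $\epsilon>0$.

## 7 CONCLUSION

Energy harvesting OCO needs neither a probability model for the arrivals nor a battery larger than that of the benchmark. Against feasible fixed allocations, arbitrary arrivals add $\Theta(B\log(T/B))$ to the minimax regret. Against general policies, the further cost is $\sqrt{BV}$ up to logarithms. Both upper bounds follow from comparing the real battery with a tilted average of simulated batteries. For benchmarks with positive shortfall, a gap of at most $O(\sqrt{\log(T/B)})$ remains in some parameter ranges.
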